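\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\HD}{hD}
\newcommand{\R}{\mathbb R}
\newcommand{\half}{\mathcal H}
\newcommand{\Q}{\mathcal Q}
\newcommand{\ind}[1]{\mathbf 1\!\left[#1\right]}
\newcommand{\bigO}[1]{\mathcal O\!\left(#1\right)}
\newcommand{\alg}[1]{{\upshape\textbf{(#1)}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\intr}{int}

\title[Optimal initialisation for Tukey depth regions]{On optimal initialisation of the exact search for Tukey depth central regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The central region of the Tukey depth at level $k$ of $n$ points in $\R^d$ can be computed by a search that moves between hyperplanes sharing a ridge, that is, $d-1$ data points. Fojt\'ik, Laketa, Mozharovskyi and Nagy proved that this search is exact when it starts from all ridges found at level $k-1$. They considered it unlikely that a direct search could start from far fewer than all $\binom{n}{d-1}$ ridges. We prove that $\binom{k+d-2}{d-1}$ initial ridges suffice for every non-empty central region, whatever the sample size. For regions with non-empty interior, and whenever $n\ge dk$, we construct these ridges explicitly, without computing any lower level. Their number is optimal for all $d\ge2$, $k\ge1$ and $n\ge 2dk$. The extremal datasets also show that the fast algorithm of Liu, Mosler and Mozharovskyi can fail for every pair $d\ge3$, $k\ge3$.
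\end{abstract}

\maketitle

\section{Introduction: Central regions and the search through ridges}

Let $X\subset\R^d$ be a set of $n$ points. The \emph{Tukey depth} \cite{Tukey} of $x\in\R^d$ is the least number of points of $X$ in a closed halfspace containing $x$. The points of depth at least $k$ form a convex polytope $\HD_k(X)$, the \emph{central region} at level $k$. These regions play the role of quantiles for multivariate data.

Liu, Mosler and Mozharovskyi \cite{LMM} compute $\HD_k(X)$ by listing the hyperplanes that pass through $d$ data points and cut off $k-1$ others. Their procedure, called \textsf{RidgeSearch} in \cite{FLMN}, rotates a hyperplane around a \emph{ridge} of $d-1$ data points, records the hyperplanes of the required kind, and repeats this with their ridges. The graph explored in this way need not be connected. Its components are called \emph{orbits}, and the difficulty is to choose initial ridges that reach all of them.

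Three choices were analysed by Fojt\'ik, Laketa, Mozharovskyi and Nagy \cite{FLMN}. Algorithm~\alg{A}, the heuristic of \cite{LMM}, is exact for $d=2$ and for $k\le2$, but can fail for $d=k=3$. Algorithm~\alg{C} starts from all $\binom{n}{d-1}$ ridges. The main result \cite[Theorem~4]{FLMN} states that every orbit at level $k\ge2$ has a ridge in common with level $k-1$. It gives the exact Algorithm~\alg{B}, which runs through the levels $1,\dots,k$ and starts each search from all ridges of the preceding one. Already for $k=2$ the number of these ridges can be of order $n^{\lfloor d/2\rfloor}$. In \cite[Section~3]{FLMN} it is judged unlikely that a single level can be computed exactly from an initial set much smaller than that of Algorithm~\alg{C}.

We show that the number of initial ridges needed for a non-empty central region is, in the worst case, exactly
\[
N(k,d)=\binom{k+d-2}{d-1}.
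\]
For example, six ridges suffice for $d=k=3$, however large $n$ is. The values $N(k,2)=k$ and $N(2,d)=d$ agree with the bounds obtained in \cite[Sections~2.1 and~2.2]{FLMN}. For $d\ge3$ and $k\ge3$ we know of no earlier bound that is independent of $n$.

In Section~\ref{sec:D} we describe the new initialisation, Algorithm~\alg{D}, state its exactness, and bound the number of orbits and the running time. In Section~\ref{sec:lower} we give datasets on which no smaller initial set yields the correct region, and use them to settle all remaining cases of Algorithm~\alg{A}. The longer proofs are in the Appendix.

Our tools come from the theory of $j$-facets. Counting level crossings during a rotation goes back to Lov\'asz \cite{Lovasz}; see \cite{BFL} for higher dimensions and \cite{Dey} for the related convex chains in the plane. The binomial count of $j$-facets along a line is known from Clarkson \cite{Clarkson} and Welzl \cite{Welzl}. Closest to our argument is the work of Edelsbrunner, Garber and Saghafian \cite{EGS}, who show by such rotations that the simplices with $j$ points inside their circumspheres cover space a fixed number of times. What we add is a covering formula for each single orbit, which needs a deep point only in a projection of the data, and a configuration in which the covering splits into the largest possible number of orbits.

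\subsection{Notations}

We write $\conv$, $\aff$, $\intr$ and $\partial$ for the convex hull, affine hull, interior and boundary. Throughout, $d\ge2$, $n>d+1$, and $X$ is in \emph{general position}: no hyperplane contains $d+1$ of its points.

We use the terminology of \cite{FLMN}. A closed halfspace $H$ is \emph{observational} if $F_H=X\cap\partial H$ has $d$ elements, and it \emph{cuts off} the points of $X\setminus H$. It is \emph{relevant} at level $k$ if it is observational and cuts off exactly $k-1$ points. The set of relevant halfspaces is $\half(k)$. Passing to the opposite halfspace identifies $\half(k)$ with $\half(n-d+2-k)$, so we assume without loss of generality that
\begin{equation}\label{eq:range}
2\le 2k\le n-d+2.
\end{equation}
A \emph{ridge} is a set of $d-1$ points of $X$. It is a ridge of $H$ if it is contained in $F_H$. Join two elements of $\half(k)$ when they have a common ridge. The connected components of this graph are the \emph{orbits}, and a ridge of an orbit is a ridge of one of its elements. Every ridge belongs to at most one orbit.

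Started from a set $\Q$ of ridges, \textsf{RidgeSearch} finds precisely the orbits with a ridge in $\Q$, and returns the intersection of their halfspaces. We call $\Q$ \emph{complete} if every orbit has a ridge in $\Q$. The search then finds all of $\half(k)$, which is the exactness guarantee proved for Algorithm~\alg{B} in \cite{FLMN}. The least size of a complete set is the number of orbits.

\subsection{Preliminaries: Intersections of convex hulls}

We need three standard facts. For the second one compare \cite[Lemma~6]{SR}.

\begin{lemma}\label{lem:basic}
Let $Z\subset\R^m$ be a set of at least $m+k$ points in general position.
\begin{enumerate}[label=\upshape(\roman*)]
\item $\HD_k(Z)$ is the intersection of the sets $\conv(Z\setminus A)$ over all $A\subset Z$ with $\#A=k-1$.
\item If $A\subset Z$ and $\#A\le k-2$, then $\HD_k(Z)\subset\intr\conv(Z\setminus A)$.
\item If $\#Z\ge(m+1)k$, then $\HD_k(Z)$ has non-empty interior.
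\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the separation theorem. For (ii), a boundary point $z$ of $\conv(Z\setminus A)$ lies in the relative interior of a proper face. This face is a simplex containing no points of $Z$ except its vertices. After one of these vertices is deleted, $z$ is outside the convex hull of the remaining points, so $z\notin\HD_k(Z)$. For (iii), any $m+1$ of the sets $Z\setminus A$ in (i) share at least $m+1$ points, so the interiors of their convex hulls intersect. Apply Helly's theorem to these interiors.
\end{proof}

\section{Algorithm~\alg{D}: Exact computation at a single level}\label{sec:D}

A linear surjection $\pi\colon\R^d\to\R^{d-1}$ is \emph{admissible} if its kernel is not parallel to the boundary of any observational halfspace. Then $Y=\pi(X)$ consists of $n$ points in general position in $\R^{d-1}$. For a ridge $I$ put
\[
\Delta_I=\conv\pi(I),\qquad L_I=\aff\pi(I).
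\]
Thus $L_I$ is a hyperplane in $\R^{d-1}$ that meets $Y$ only in $\pi(I)$.

An open ray $\rho=\{p+sv\colon s>0\}\subset\R^{d-1}$ is \emph{generic} if $v$ is not parallel to any $L_I$, and $\rho$ misses $\conv\pi(J)$ for all $J\subset X$ with $\#J\le d-2$. For any given $p$, this holds for all $v$ outside finitely many proper linear subspaces. Call the open side of $L_I$ into which $v$ points \emph{positive}, and the other open side \emph{negative}. Let $n^+(I)$ and $n^-(I)$ be the numbers of points of $Y$ on these sides. Our initial set is
\begin{equation}\label{eq:Q}
\Q(\rho)=\left\{I\colon \rho\cap\Delta_I\ne\emptyset\ \text{ and }\ n^+(I)\le k-1\right\}.
\end{equation}
Algorithm~\alg{D} is \textsf{RidgeSearch} with the following initialisation.
\begin{enumerate}[label=\textbf{(D$_{\arabic*}$)}]
\item Choose an admissible projection $\pi$.
\item\label{D2} Find $p\in\intr\HD_k(Y)$. If there is no such point, take all ridges and skip the next step.
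\item\label{D3} Choose a generic ray $\rho$ from $p$, and take the ridges in $\Q(\rho)$.
\end{enumerate}
For $d=2$, the set $\Q(\rho)$ consists of the $k$ outermost data points in one direction.

\subsection{Algorithm~\alg{D} is exact}

Our main result, proved in Section~\ref{app:main}, is the following.

\begin{theorem}\label{thm:main}
Let $\pi$ be admissible, $p\in\intr\HD_k(Y)$, and let $\rho$ be a generic ray from $p$. Then $\Q(\rho)$ is complete and has exactly $N(k,d)$ elements. Such a point $p$ exists whenever $\HD_k(X)$ has non-empty interior or $n\ge dk$.
\end{theorem}

Consequently, Algorithm~\alg{D} finds all of $\half(k)$ for every $X$ and $k$. The exceptional case in \ref{D2} can occur only if $n<dk$, so the initial set never has more than $\binom{dk-1}{d-1}$ elements. Table~\ref{tab} compares the exact procedures.

\begin{table}[ht]
\caption{Exact initialisations of \textsf{RidgeSearch} for a central region with non-empty interior.}\label{tab}
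\begin{tabular}{c|c|c}
Algorithm & initial ridges & lower levels computed\\ \hline
\alg{B} & all ridges of $\half(k-1)$ & $1,\dots,k-1$\\
\alg{C} & all $\binom{n}{d-1}$ ridges & none\\
\alg{D} & the $\binom{k+d-2}{d-1}$ ridges in \eqref{eq:Q} & none
\end{tabular}
\end{table}

\subsection{The number of orbits}

A central region of lower dimension, such as a median set consisting of one point, need not be covered by Theorem~\ref{thm:main}. An additional argument in Section~\ref{app:orbits} shows that the same number of ridges is still enough.

\begin{theorem}\label{thm:orbits}
If $\HD_k(X)\ne\emptyset$ or $n\ge dk$, then $\half(k)$ has at most $N(k,d)$ orbits.
\end{theorem}

When the region is empty and $n<dk$, we have in general only the bound $\binom{dk-1}{d-1}$, which for fixed $d$ has the same order $k^{d-1}$. We do not know whether $N(k,d)$ is an upper bound in that case as well.

\subsection{Running time}

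We count arithmetic operations and comparisons of real numbers. The kernel of $\pi$ and the direction of $\rho$ are drawn uniformly at random, so that they are admissible and generic with probability one.

\begin{theorem}\label{thm:time}
For fixed $d$ and every $k$, the initialisation of Algorithm~\alg{D} takes time $\bigO{nk^{d-1}}$. The algorithm lists $\half(k)$ in total time $\bigO{\#\half(k)\, n\log n}$.
\end{theorem}

The proof is in Section~\ref{app:time}. The theorem shows that finding the small initial set costs no more than the search itself. We do not claim a better worst-case time for obtaining the region by methods that avoid listing $\half(k)$, such as the $\bigO{n^2\log^4n}$ algorithm of Oh and Ahn \cite{OA} for $d=3$. For output-sensitive enumeration of the related $k$-sets, see \cite{AF}.

\section{Optimality: Datasets with many orbits and negative results}\label{sec:lower}

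\subsection{The bound is attained}

An orbit missed by the search might consist of redundant halfspaces. The next theorem provides the largest possible number of orbits, none of which is redundant.

\begin{theorem}\label{thm:sharp}
For all $d\ge2$, $k\ge1$ and $n\ge2dk$ there is a set $X$ of $n$ points in general position such that $\HD_k(X)$ has non-empty interior and $\half(k)$ has exactly $N(k,d)$ orbits. If \textsf{RidgeSearch} misses any one of them, its output is strictly larger than $\HD_k(X)$. In particular, no initial set of fewer than $N(k,d)$ ridges gives the correct region.
\end{theorem}

The dataset is a small perturbation of the points
\begin{equation}\label{eq:cross}
\pm e_l/\sqrt{j},\qquad l=1,\dots,d,\quad j=1,\dots,k,
\end{equation}
together with $n-2dk$ copies of the origin. Here $e_1,\dots,e_d$ is the standard basis. Configurations on the $d+1$ rays of a simplex appear in \cite{AGOR,EGS}; we use $2d$ coordinate rays because they keep the orbits apart. Let $T_k$ be the set of vectors $t$ of $d$ positive integers with sum $k+d-1$, so that $\#T_k=N(k,d)$. In Section~\ref{app:sharp} we show that the relevant halfspaces are the perturbations of
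\begin{equation}\label{eq:Hts}
H(t,\sigma)=\Bigl\{x\in\R^d\colon\sum_{l=1}^d\sigma_l\sqrt{t_l}\,x_l\le1\Bigr\},\qquad t\in T_k,\quad\sigma\in\{-1,1\}^d,
\end{equation}
and that those with the same $t$ form one orbit $O_t$.

\subsection{Algorithm~\alg{A} is not exact for any $d\ge3$ and $k\ge3$}

In the form given in \cite[Section~2]{FLMN}, Algorithm~\alg{A} picks a ridge $I$ of a facet of $\conv X$ and finds the relevant halfspaces with ridge $I$. Its initial set consists of their ridges, and of the ridges obtained by replacing one point of $I$ with a point that one of them cuts off.

\begin{corollary}
On the dataset of Theorem~\ref{thm:sharp}, Algorithm~\alg{A} finds exactly $1+(d-1)(k-1)$ orbits, for every choice of $I$. It returns an incorrect region whenever $d\ge3$ and $k\ge3$.
\end{corollary}

\begin{proof}
By Section~\ref{app:sharp}, the facets of $\conv X$ correspond to \eqref{eq:Hts} with $t=(1,\dots,1)$. After renumbering the axes, $I$ therefore consists of points with $j=1$ on the first $d-1$ axes. The relevant halfspaces with ridge $I$ have $t=(1,\dots,1,k)$, and they cut off the points $\pm e_d/\sqrt j$ with $j<k$. Replacing the point of $I$ on axis $l$ with such a point gives a ridge of the orbit with $t_l=k+1-j$, $t_d=j$, and all other entries equal to $1$. This adds $(d-1)(k-1)$ distinct orbits. If $d\ge3$ and $k\ge3$, the orbit with $t_1=t_2=2$, $t_d=k-2$, and all other entries equal to $1$ is missed.
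\end{proof}

Hence the positive results \cite[Theorems~2 and~3]{FLMN} cannot be extended to any further pair $(k,d)$.

\subsection{High levels}

For $n<2dk$ we can still determine the order of magnitude, as long as $k/n$ stays away from $1/2$. The proof is in Section~\ref{app:high}.

\begin{theorem}\label{thm:high}
Let $1\le\kappa\le k$ be integers and let $n\ge2k+2(d-1)(\kappa+d)$. There is a set $X$ of $n$ points in general position such that $\HD_k(X)\ne\emptyset$ and $\half(k)$ has at least $N(\kappa,d)$ orbits.
\end{theorem}

Fix $d$ and $\varepsilon>0$. For large $k$ and $n\ge(2+\varepsilon)k$ we may take $\kappa$ proportional to $k$, so the largest possible number of orbits is of exact order $k^{d-1}$. Thus, at levels $k\sim\alpha n$ with $0<\alpha<1/2$, a complete set may need a positive fraction of all ridges, as anticipated in \cite{FLMN}. At all levels $k=o(n)$ a vanishing fraction suffices.

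\appendix

\section{Proofs of theoretical results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix an admissible $\pi$ and a vector $w$ spanning its kernel. Call a halfspace \emph{upper} if its outer normal has positive inner product with $w$. Every observational halfspace is upper for $w$ or for $-w$, and the lemmas below hold for both choices. In all of them $\rho$ is a generic ray with direction $v$ from a point $p\in\HD_k(Y)$. We do not yet require $p$ to be an interior point.

For a ridge $I$, consider the upper halfspaces $H\in\half(k)$ with ridge $I$. Let $a^+(I)$ and $a^-(I)$ be the numbers of those for which the point of $F_H\setminus I$ projects to the positive and to the negative side of $L_I$, respectively. The first lemma is a form of the rotation argument of \cite{Lovasz}. It involves only $v$, and not $p$.

\begin{lemma}\label{lem:rotate}
For every ridge $I$,
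\[
a^-(I)-a^+(I)=\ind{n^-(I)\ge k}-\ind{n^+(I)\ge k}.
\]
\end{lemma}

\begin{proof}
Let $g$ be an affine function on $\R^d$ that vanishes on $\pi^{-1}(L_I)$ and is positive over the positive side. Let $z$ be an affine function that vanishes on $I$ and increases strictly along $w$. The upper halfspaces with $I$ in their boundary are $\{z\le sg\}$, $s\in\R$. Denote by $f(s)$ the number of data points cut off. Then $f(s)=n^+(I)$ near $-\infty$ and $f(s)=n^-(I)$ near $+\infty$.

The function $f$ changes only at the values $z(x)/g(x)$, $x\in X\setminus I$, which are distinct by general position. It rises by one if $g(x)<0$, and falls by one if $g(x)>0$. At such a value the halfspace is observational, and the number of points it cuts off is the smaller of the two adjacent values of $f$. So $a^-(I)$ counts the rises from $k-1$ to $k$, and $a^+(I)$ counts the falls from $k$ to $k-1$. Their difference is the total change of $\ind{f\ge k}$.
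\end{proof}

For an orbit $O$ and a point $y\in\R^{d-1}$ lying on none of the hyperplanes $L_I$, define
\[
\varphi_O(y)=\#\left\{H\in O\colon H\text{ is upper and }y\in\conv\pi(F_H)\right\}.
\]
Each $\conv\pi(F_H)$ is a full-dimensional simplex whose facets are the sets $\Delta_I$ with $I\subset F_H$. Hence $\varphi_O$ is constant on each cell of the arrangement of the $L_I$, and vanishes outside $\conv Y$.

\begin{lemma}\label{lem:cover}
Let $y\in\rho$ lie on no $L_I$. Then $\varphi_O(y)$ is the number of ridges $I\in\Q(\rho)$ of $O$ for which $\rho$ meets $\Delta_I$ beyond $y$.
\end{lemma}

\begin{proof}
Move a point along $\rho$ from $y$ to infinity. It enters and leaves the simplices transversally, through relative interiors of their facets. If $I$ is a ridge of $O$, then all relevant halfspaces with ridge $I$ belong to $O$. On crossing $\Delta_I$, the point therefore leaves $a^-(I)$ and enters $a^+(I)$ of the simplices counted by $\varphi_O$ through this facet. By Lemma~\ref{lem:rotate}, the crossing decreases $\varphi_O$ by
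\begin{equation}\label{eq:jump}
\ind{n^-(I)\ge k}-\ind{n^+(I)\ge k}.
\end{equation}
Other ridges contribute nothing, and the contributions of simultaneous crossings add up.

If $\rho$ meets $\Delta_I$, then $p$ is on the negative side of $L_I$. This open side contains a closed halfspace through $p$, so $n^-(I)\ge k$. Hence \eqref{eq:jump} equals $1$ if $I\in\Q(\rho)$, and $0$ otherwise. The claim follows because $\varphi_O$ is eventually zero.
\end{proof}

Call a ridge $I$ \emph{shallow} if one of the open sides of $L_I$ contains at most $k-1$ points of $Y$.

\begin{lemma}\label{lem:alternative}
Every orbit has a ridge in $\Q(\rho)$, or a shallow ridge $I$ with $p\in\Delta_I$.
\end{lemma}

\begin{proof}
Suppose that $O$ has no ridge of the second kind. Choose the sign of $w$ so that $O$ contains an upper halfspace $H$. Let $B$ be an open ball around $p$ that meets only those $\Delta_I$ which contain $p$.

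Any two cells of the arrangement that meet $B$ can be joined by a segment in $B$ that is not parallel to any $L_I$ and misses all $\conv\pi(J)$ with $\#J\le d-2$. Along this segment $\varphi_O$ changes according to \eqref{eq:jump}, with the sides named after the direction of the segment. No ridge of $O$ crossed by the segment is shallow, so every change is zero. Thus $\varphi_O$ takes a single value $c$ in $B$.

Choose $y\in\intr\conv\pi(F_H)$ on no $L_I$, and such that the ray from $p$ through $y$ is generic. By Lemma~\ref{lem:cover}, $\varphi_O$ does not increase along that ray, so $c\ge\varphi_O(y)\ge1$. Now apply Lemma~\ref{lem:cover} to $\rho$ and a point of $\rho\cap B$. It gives a ridge of $O$ in $\Q(\rho)$.
\end{proof}

It remains to count $\Q(\rho)$. For $A\subset X$ with $\#A\le k-1$, put $P_A=\conv\pi(X\setminus A)$. By \eqref{eq:range} and Lemma~\ref{lem:basic}(i), this is a full-dimensional simplicial polytope containing $p$. Let
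\[
\mathcal E=\{A\subset X\colon \#A=k-1,\ P_A\cap\rho=\emptyset\}.
\]
Write $A_I$ for the set of data points that project to the positive side of $L_I$. For $\mathcal E=\emptyset$ the next count is known \cite{Clarkson,Welzl}; the proof follows the double counting in \cite{GW}.

\begin{lemma}\label{lem:count}
We have $\#\Q(\rho)+\#\mathcal E=N(k,d)$.
\end{lemma}

\begin{proof}
If $\#A\le k-2$, then $\rho$ meets $P_A$ by Lemma~\ref{lem:basic}(ii). Whenever $\rho$ meets $P_A$, it leaves $P_A$ through the relative interior of a unique facet. This facet is $\Delta_I$ if and only if
\begin{equation}\label{eq:exit}
\rho\cap\Delta_I\ne\emptyset,\qquad A_I\subset A,\qquad A\cap I=\emptyset.
\end{equation}
Let $h_i$ be the number of $I\in\Q(\rho)$ with $n^+(I)=i$. Counting the sets $A$ of size $m$ by their exit facets gives
\[
\sum_{i=0}^m h_i\binom{n-d+1-i}{m-i}=\binom nm-\ind{m=k-1}\,\#\mathcal E,\qquad m=0,\dots,k-1.
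\]
This system is triangular with unit diagonal. Compare it with the identity
\[
\sum_{i=0}^m\binom{i+d-2}{d-2}\binom{n-d+1-i}{m-i}=\binom nm,
\]
which classifies the $m$-subsets of $\{1,\dots,n\}$ by the number $i$ of their elements that precede the $(d-1)$st element of the complement. We get $h_i=\binom{i+d-2}{d-2}$ for $i\le k-2$, and $h_{k-1}=\binom{k+d-3}{d-2}-\#\mathcal E$. The sum of these numbers is $N(k,d)-\#\mathcal E$.
\end{proof}

\noindent\textbf{Main proof of Theorem~\ref{thm:main}.}
Let $p\in\intr\HD_k(Y)$. If $p\in L_I$, then both open sides of $L_I$ contain points of depth at least $k$, so $I$ is not shallow. By Lemma~\ref{lem:alternative}, $\Q(\rho)$ is complete. Also, $p$ is interior to every $P_A$, so $\mathcal E=\emptyset$, and Lemma~\ref{lem:count} gives $\#\Q(\rho)=N(k,d)$.

By Lemma~\ref{lem:basic}(i), $\pi(\HD_k(X))\subset\HD_k(Y)$. As $\pi$ is an open map, the image of any interior point of $\HD_k(X)$ can serve as $p$. If $n\ge dk$, then $p$ exists by Lemma~\ref{lem:basic}(iii) with $m=d-1$.\qed

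\subsection{Proof of Theorem~\ref{thm:orbits}}\label{app:orbits}

The case $n\ge dk$ follows from Theorem~\ref{thm:main}. Let $o\in\HD_k(X)$. Choose an admissible $\pi$ whose kernel is not parallel to any of the proper affine subspaces $\aff(I\cup\{o\})$, where $I$ is a ridge. Put $p=\pi(o)\in\HD_k(Y)$ and take a generic ray $\rho$ from $p$. By Lemma~\ref{lem:count}, it suffices to map the orbits without a ridge in $\Q(\rho)$ injectively into $\mathcal E$.

Let $O$ be such an orbit. By Lemma~\ref{lem:alternative} it has a shallow ridge $I$ with $p\in\Delta_I$. Since $\pi$ is injective on $\aff(I\cup\{o\})$, we have $o\in\conv I$. Take an open side of $L_I$ with at most $k-1$ points of $Y$, and let $A$ be the set of data points that project to it. Then $p\in\partial P_A$, so $\#A=k-1$ by Lemma~\ref{lem:basic}(ii). The polytope $C_A=\conv(X\setminus A)$ is full-dimensional by \eqref{eq:range} and $n>d+1$. The hyperplane $\pi^{-1}(L_I)$ supports it in the face $\conv I$. In particular,
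\begin{equation}\label{eq:fibre}
\pi^{-1}(p)\cap C_A=\{o\}.
\end{equation}

\emph{The set $A$ determines $O$.} Let $\mathcal F_A$ be the set of halfspaces defining the facets of $C_A$ that contain $o$. Each of them cuts off some $A'\subset A$, and $o\in\partial\conv(X\setminus A')$. Lemma~\ref{lem:basic}(ii) gives $A'=A$, so $\mathcal F_A\subset\half(k)$. The facets containing $o$ correspond to the vertices of one face of a polar polytope of $C_A$, and the graph of that face is connected \cite[Chapters~2 and~3]{Ziegler}. Since $C_A$ is simplicial, adjacent vertices correspond to facets with $d-1$ common data points. Hence $\mathcal F_A$ lies in one orbit. One of these facets contains $\conv I$, so that orbit is $O$.

\emph{The set $A$ belongs to $\mathcal E$.} Otherwise, by convexity, all $y\in\rho$ close to $p$ lie in $P_A$. The last point of $\pi^{-1}(y)\cap C_A$ in the direction $w$ lies on a facet of $C_A$ whose halfspace is upper. By \eqref{eq:fibre} and compactness, this point tends to $o$ as $y\to p$. Facets not containing $o$ have positive distance from $o$, so for $y$ close to $p$ the halfspace belongs to $\mathcal F_A\subset O$. Then $\varphi_O(y)\ge1$, and Lemma~\ref{lem:cover} gives a ridge of $O$ in $\Q(\rho)$. This contradicts the choice of $O$.\qed

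\subsection{Proof of Theorem~\ref{thm:time}}\label{app:time}

We use two known algorithms. A linear program with a fixed number of variables can be solved in time linear in the number of constraints \cite{Megiddo}. For fixed dimension and fixed $\varepsilon>0$, one can find in time $\bigO{n}$ an \emph{$\varepsilon$-approximation} of $Y$ of bounded size \cite{MatApprox}. This is a subset $Z\subset Y$ such that the fractions of $Z$ and of $Y$ in any closed halfspace differ by at most $\varepsilon$.

\emph{Step~\ref{D2}.} Suppose first that $n\ge4dk$. Take $Z$ with $\varepsilon=1/(2d)$. By the centrepoint theorem in $\R^{d-1}$, some point $p$ has depth at least $\#Z/d$ in $Z$, and it can be found in constant time. Its depth in $Y$ is at least $n/(2d)\ge k+1$. Hence $p\in\intr\HD_k(Y)$ by Lemma~\ref{lem:basic}(i) and (ii).

If $n<4dk$, list the observational halfspaces of $Y$ that cut off at most $k-1$ points, in time $\bigO{n^d}=\bigO{nk^{d-1}}$. By Lemma~\ref{lem:basic}(i) their intersection is $\HD_k(Y)$. One linear program finds an interior point or shows that there is none. In the latter case we output all $\bigO{k^{d-1}}$ ridges.

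\emph{Step~\ref{D3}.} We use Matou\v sek's enumeration of bases with few violated constraints \cite{MatViol}, and include the argument for our setting. For $\#A\le k-1$, let $p+s(A)v$ be the point where $\rho$ leaves $P_A$, and let $\Delta_{I(A)}$ be the facet containing it. The ridge $I(A)\in\Q(\rho)$ is found in time $\bigO{n}$ from the tight constraints of the linear program
\[
\max\left\{\langle u,v\rangle\colon\langle u,\pi(x)-p\rangle\le1\text{ for all }x\in X\setminus A\right\}.
\]
Start from $I(\emptyset)$. For each new ridge $I$ with $\#A_I\le k-2$ and each $x\in I$, compute $I(A_I\cup\{x\})$. This takes time $\bigO{nN(k,d)}$.

We show by induction on $\#A_I$ that every $I\in\Q(\rho)$ is found. Put $A=A_I$. By \eqref{eq:exit}, $I=I(A)$, which settles the case $A=\emptyset$. Otherwise choose $x\in A$ minimising $s(A\setminus\{x\})$, and let $I'=I(A\setminus\{x\})$. Since $\pi(x)$ lies beyond the facet $\Delta_I$, we have $s(A\setminus\{x\})>s(A)$, and therefore $x\in I'$. Also, $A_{I'}\subset A\setminus\{x\}$.

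Suppose that some $x'\in A\setminus\{x\}$ is not in $A_{I'}$. Then $I'=I(A\setminus\{x,x'\})$ by \eqref{eq:exit}, and
\[
s(A\setminus\{x'\})\le s(A\setminus\{x,x'\})=s(A\setminus\{x\})\le s(A\setminus\{x'\}).
\]
So a relative interior point of the facet $\Delta_{I'}$ of $P_{A\setminus\{x,x'\}}$ lies in $P_{A\setminus\{x'\}}$. This is impossible, because the latter polytope arises by deleting the vertex $\pi(x)$ of that facet. Hence $A_{I'}=A\setminus\{x\}$ and $I=I(A_{I'}\cup\{x\})$, which completes the induction.

\emph{The search.} All relevant halfspaces with a given ridge are found in time $\bigO{n\log n}$, by sorting the values $z(x)/g(x)$ from Lemma~\ref{lem:rotate} for both signs of $w$. Visited ridges are kept in a balanced search tree, so each is processed once. Their number is at most $\bigO{k^{d-1}}+d\,\#\half(k)$.

It remains to check that $k^{d-1}=\bigO{\#\half(k)}$. Apply Theorem~\ref{thm:main} at level $k_0=\min\{k,\lfloor n/d\rfloor\}\ge k/d$. The resulting $N(k_0,d)$ ridges satisfy $n^+(I)\le k-1$, and so $n^-(I)=n-d+1-n^+(I)\ge k$ by \eqref{eq:range}. By Lemma~\ref{lem:rotate}, each is a ridge of an element of $\half(k)$. Thus $d\,\#\half(k)\ge N(k_0,d)\ge k_0^{d-1}/(d-1)!$.\qed

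\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

In the constructions, points are labelled and may coincide before they are perturbed. We identify subsets of the original and the perturbed configuration through their labels.

\begin{lemma}\label{lem:limit}
Let $X$ be a sufficiently small perturbation of a finite configuration $X_0$, and let $H$ be an observational halfspace of $X$ that cuts off $A$. Then there is a closed halfspace $H_0$ such that, in $X_0$,
\[
F_H\subset\partial H_0,\qquad A\cap\intr H_0=\emptyset,\qquad X_0\setminus A\subset H_0.
\]
\end{lemma}

\begin{proof}
There are finitely many pairs of label sets $(F_H,A)$. If a pair occurs for a sequence of perturbations tending to $X_0$, the unit normals and offsets of the corresponding halfspaces have a convergent subsequence, whose limit defines $H_0$. All other pairs are absent once the perturbation is small enough.
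\end{proof}

\noindent\textbf{Main proof of Theorem~\ref{thm:sharp}.}
Let $X_0$ consist of the points \eqref{eq:cross} and $n-2dk$ copies of the origin. Let $X$ be a sufficiently small perturbation in general position. By Lemma~\ref{lem:basic}(iii), $\HD_k(X)$ has non-empty interior.

The boundary of $H(t,\sigma)$ meets $X_0$ exactly in the $d$ affinely independent points $\sigma_le_l/\sqrt{t_l}$. The halfspace cuts off $\sum_l(t_l-1)=k-1$ points. So the perturbed points determine an element of $\half(k)$, which tends to $H(t,\sigma)$ as the perturbation tends to zero.

Conversely, let $H\in\half(k)$ cut off $A$, and take $H_0$ from Lemma~\ref{lem:limit}. It cuts off at most $k-1$ points of $X_0$. A halfspace that does not contain the origin in its interior cuts off all $k$ points of some half-axis, so $0\in\intr H_0$. Then $\partial H_0$ misses the origin and meets each axis at most once. Therefore $F_H$ consists of one point $\sigma_le_l/\sqrt{t_l}$ on each axis, and $\partial H_0$ contains no other point of $X_0$. It follows that $H_0$ cuts off exactly $A$, so $t\in T_k$ and $H_0=H(t,\sigma)$. The same argument with $A=\emptyset$ shows that the facets of $\conv X$ correspond to $t=(1,\dots,1)$.

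If two relevant halfspaces share a ridge, their vectors $t$ agree in $d-1$ entries. Having the same sum, they are equal. On the other hand, changing one entry of $\sigma$ preserves a ridge. The orbits are therefore exactly the sets $O_t$, $t\in T_k$.

Finally, fix $t\in T_k$ and put $q=(\sqrt{t_1},\dots,\sqrt{t_d})/(k+d-1)$. For $t'\in T_k$, the Cauchy--Schwarz inequality gives
\[
\sum_{l=1}^d\sigma_l\sqrt{t'_l}\,q_l\le1,
\]
with equality exactly when $t'=t$ and $\sigma=(1,\dots,1)$. For small $\eta>0$, the point $(1+\eta)q$ thus lies outside this one halfspace, and in the interior of all other halfspaces \eqref{eq:Hts}. These finitely many strict inequalities survive a small perturbation. The point then has depth at most $k-1$, but belongs to the output of every search that misses $O_t$.\qed

\subsection{Proof of Theorem~\ref{thm:high}}\label{app:high}

Put $M=\kappa+d-1$ and $r=k-\kappa$. For $i=1,\dots,r$ let $v_i=(1,\delta_i,\dots,\delta_i^{d-1})$, with distinct numbers $0<\delta_i<1/(2d\sqrt M)$. Then
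\begin{equation}\label{eq:dominant}
|u_1|\ge1\ \text{ and }\ \|u\|_\infty\le\sqrt M\quad\Longrightarrow\quad|\langle u,v_i\rangle|\ge1/2\ \text{ for all }i.
\end{equation}
Any $d$ of the $v_i$ are linearly independent. We can therefore choose $R>2$ so large that
\begin{equation}\label{eq:few}
\|u\|_\infty\ge1\quad\Longrightarrow\quad R|\langle u,v_i\rangle|\le1\ \text{ for at most }d-1\text{ indices }i.
\end{equation}
Let $X_0$ consist of the \emph{axis points} $\pm e_l/\sqrt j$ for $l\le d$ and $j\le M$, the \emph{far points} $\pm Rv_i$, and enough copies of the origin to make $n$ points. This is possible because $2dM+2r=2k+2(d-1)(\kappa+d)$. Let $X$ be a sufficiently small perturbation in general position.

Every open halfspace with the origin on its boundary contains at least $M+r-(d-1)=k$ points of $X_0$. By compactness the same holds for $X$, so $0\in\HD_k(X)$.

For $t\in T_\kappa$, the halfspace $H(t,\sigma)$ cuts off $\kappa-1$ axis points. By \eqref{eq:dominant} it cuts off exactly $r$ far points and has none on its boundary. Its perturbation is therefore in $\half(k)$. We claim that any $H\in\half(k)$ sharing a ridge $I$ with it is the perturbation of some $H(t,\sigma')$. Different $t\in T_\kappa$ then give different orbits, and the theorem follows.

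Let $H$ cut off $A$, and take $H_0$ from Lemma~\ref{lem:limit}. As $H_0$ cuts off at most $k-1$ points, it contains the origin in its interior. Write $H_0=\{x\colon\langle u,x\rangle\le1\}$. Its boundary contains an axis point, so $\|u\|_\infty\ge1$. By \eqref{eq:few}, it cuts off at least $r-d+1$ far points, and hence at most $M-1$ axis points. Therefore $\|u\|_\infty\le\sqrt M$.

Suppose that $|u_1|<1$. Then all axis points on the first axis are interior to $H_0$. So $I$ has one point on each of the other axes, and the remaining point of $F_H$ is a far point. The set $A$ contains at most $\sum_{l\ge2}(t_l-1)\le\kappa-1$ axis points. It contains at most one point of each pair $\pm Rv_i$, and none from the pair that meets $F_H$. Hence $\#A\le k-2$, a contradiction.

So $|u_1|\ge1$. By \eqref{eq:dominant}, $H_0$ cuts off exactly $r$ far points and has none on its boundary. As in Section~\ref{app:sharp}, it follows that $H_0=H(t',\sigma')$ with $t'\in T_\kappa$. The common ridge $I$ forces $t'=t$.\qed

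\end{document}
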